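\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hf}{\widehat{f}_n}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Simplifying and Sharpening the Analysis of\\ Virtual Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual adversarial training (\textit{VAT}) uses unlabeled data to favor classifiers whose predictions survive small perturbations of the input.
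Kim, Choi and Kim showed that, under a cluster assumption, an idealized form of \textit{VAT} recovers the Bayes classifier on the large-margin region, except with probability exponentially small in the number of labels.
In this study, we prove their theorem in two paragraphs.
We compare each wrong labeling of the clusters directly with the Bayes classifier and apply Markov's inequality.
This removes the vote-counting step of the original proof, its analysis of decision boundaries and its use of Hoeffding's inequality.
The shorter argument also gives a better exponent, linear instead of quadratic in the probability of the smallest cluster.
In addition, we give a short proof of their result on the adversarial direction in logistic regression, with the exact range of radii.
\end{abstract}

\section{Introduction}

Semi-supervised learning aims to classify well from few labels by exploiting the distribution of the inputs.
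\textit{VAT} \citep{miyato} does so by penalizing changes of prediction near unlabeled points.
To explain its success, \citet{kim} study a two-stage estimator, which keeps the most perturbation-invariant members of a function class and then minimizes the training error among them.
Their main theorem (Proposition 1 there) says that this estimator agrees with the Bayes classifier outside a set of small probability, unless an exponentially unlikely sample is drawn.

Their proof, the only one we know of, has three steps.
The first keeps the decision boundary of an invariant classifier away from the clusters.
The second introduces the event that, in every cluster, the Bayes label outvotes every rival by more than the number of observations outside the clusters, and shows by contradiction that the estimator is correct on this event.
The third bounds the probability of the complement by Hoeffding's inequality and a union bound.

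In this study, we show that no cluster needs to be examined by itself.
An invariant classifier induces one of finitely many labelings of the clusters.
By the definition of the estimator, a labeling can be selected only if it makes no more training errors inside the clusters than the Bayes classifier makes in total.
For a wrong labeling, this requires a walk with steps in $\{-1,0,1\}$ and positive drift to end at or below zero, and Markov's inequality bounds that probability in one line.
The argument keeps the original thresholds, improves the exponent, and does not need the functions in the class to be continuous.

Section 2 reviews earlier work and identifies what we borrow from it.
Section 3 states the theorem and compares it with the original, Section 4 treats the adversarial direction, and Section 5 concludes.
The proofs are in the Appendix, where Section \ref{app:main} contains the whole proof of the main theorem.

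\section{Related works}

\subsection{Cluster assumption approach}

The exponential value of labels goes back to \citet{castelli} for mixture models.
\citet{rigollet} formalizes the cluster assumption and obtains an exponential bound on the excess risk inside the clusters, using a majority vote in each cluster and Hoeffding's inequality.
The estimator of \citet{kim} need not be a majority vote, since the function class may tie the labels of the clusters to one another and to the predictions outside them.
Their second step serves to bring the problem back to votes within single clusters.

We take two ideas from \citet{kim}: invariance forces a classifier to be constant on each cluster, and the observations outside the clusters may be conceded to the competitor of the Bayes classifier.

\subsection{Finite class approach}

\citet{balcan} view unlabeled data as a means of shrinking the hypothesis class.
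For a finite class, it is standard to analyze empirical risk minimization by applying the method of \citet{chernoff} to the excess loss of each hypothesis; see for example \citet{mehta}.
\citet[Section 5.1]{devale} obtain exponential rates for finite classes by comparing two hypotheses where they disagree.

The invariant class considered here can be infinite, and can even fit arbitrary labels away from the clusters.
Our observation is that the finite class calculation still proves the theorem once the competitor's loss is set to zero outside the clusters.
The calculation itself is classical, and we carry it out in full.

\section{Investigation of the idealized \textit{VAT} estimator}

\subsection{Theoretical analysis}

We work in the setting of \citet{kim}.
The input $X$ takes values in a metric space $(\cX,d)$, the label $Y$ takes values in $\{1,\dots,K\}$ with $K\ge2$, and each class has a positive prior and a positive continuous density.
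What we use of this is that the functions $\eta_k(\bx):=\Pr(Y=k\mid\bx)$ are positive and continuous and that, as in their proof, open balls have positive probability.
Fix $a,\epsilon>0$ and put
\[
\cX(a):=\bigcup_{k=1}^K\Big\{\bx:\eta_k(\bx)-\max_{k'\ne k}\eta_{k'}(\bx)>a\Big\},
\qquad \delta(a):=\Pr(X\notin\cX(a)).
\]
The set $\cX(a)$ is open, and we take it to be nonempty.

A function $f:\cX\to\mathbb{R}^K$ induces the classifier $C(\bx;f):=\argmax_k f_k(\bx)$, with a fixed rule for ties, and $C^B$ denotes the Bayes classifier.
For an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ with joint law $P^{(n)}$, the training error and the invariance measure of $f$ are
\begin{align*}
l_n(f)&:=\frac1n\sum_{i=1}^n\I\big(C(X_i;f)\ne Y_i\big),\\
u_{a,\epsilon}(f)&:=\Pr\big(C(\bx';f)\ne C(X;f)\text{ for some }\bx'\in\cB(X,\epsilon)\ \big|\ X\in\cX(a)\big),
\end{align*}
where $\cB(\bx,\epsilon)$ is the open ball.\footnote{The definition in \citet{kim} is printed with ``for all'' in place of ``for some''. This is a misprint, since the zero perturbation would make the measure vanish for every $f$.}

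Two points of $\cX(a)$ belong to the same \emph{cluster} if they are joined by a finite chain in $\cX(a)$ with steps shorter than $\epsilon$.
The clusters are open sets. Let $m$ be their number and $\mu$ the infimum of their probabilities.
The two thresholds are
\[
\delta^*:=a\mu,\qquad
\epsilon^*:=\inf\big\{d(\bx,\bx'):\bx\in\cX(a),\ \bx'\in\cX,\ C^B(\bx')\ne C^B(\bx)\big\}.
\]
The condition $\delta(a)<\delta^*$ implies $\mu>0$, and hence $m\le1/\mu<\infty$.

\begin{proposition}\label{prop:main}
Let $\cF$ be any class of measurable functions containing some $f^B$ that induces $C^B$.
Let $\cF_{a,\epsilon}:=\argmin_{f\in\cF}u_{a,\epsilon}(f)$ and $\hf\in\argmin_{f\in\cF_{a,\epsilon}}l_n(f)$.
If $\delta(a)<\delta^*$ and $\epsilon<\epsilon^*$, then for every $n$,
\begin{equation}\label{eq:main}
P^{(n)}\Big[\Pr\big(C(X;\hf)=C^B(X)\big)\ge1-\delta(a)\Big]\ge1-c_2^*\exp(-nc_1^*/2),
\end{equation}
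where
\[
c_1^*=\frac{(a\mu-\delta(a))^2}{\mu+\delta(a)},\qquad c_2^*=K^m.
\]
In fact, with at least this probability, every minimizer $\hf$ induces $C^B$ on all of $\cX(a)$.
\end{proposition}

\subsection{Interpretation of the thresholds and constants}

The following remarks show that Proposition \ref{prop:main} contains the original theorem. Its proof uses none of them.

\begin{remark}[The thresholds]
The proof in \citet{kim} takes $\epsilon^*$ to be the distance from $\cX(a)$ to the Bayes decision boundary.
In a normed space, where their perturbations $\bx+\br$ are defined, a segment between points with different Bayes labels meets that boundary, so our $\epsilon^*$ is at least theirs.
In any space, we use $\epsilon<\epsilon^*$ only to get $u_{a,\epsilon}(f^B)=0$, as they do.

Their $\delta^*$ is $a$ times the smallest probability in a finite partition of $\cX(a)$, on whose pieces they need every invariant classifier to be constant.
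This is the only property of the clusters that we use, so our proof holds word for word with the $m$ and $\mu$ of any such partition.
For instance, when $\cX(a)$ has finitely many connected components, one may use these, since each lies in a single cluster. All four constants are then independent of $\epsilon$.
\end{remark}

\begin{remark}[The quantifiers]
The original statement only asserts that positive thresholds exist, after $a$ and $\epsilon$ have been fixed.
Read literally, it could be satisfied vacuously by taking $\epsilon^*=\epsilon$.
Its content lies in the thresholds chosen in its proof, which is why we have put them in the statement.

One cannot instead require $\delta^*$ to be independent of $a$.
Let $X$ be standard normal on $\mathbb{R}$, $K=2$, $\eta_1(x)=(2+\sin(x^3))/4$, and $\cF=\{f^B,f^0\}$ with $f^B=(\eta_1,\eta_2)$ and $f^0=(1,0)$.
The gaps between sign changes of $\sin(x^3)$ tend to zero, so $u_{a,\epsilon}(f^B)>0=u_{a,\epsilon}(f^0)$ for all $a<1/2$ and $\epsilon>0$.
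Thus $\hf=f^0$ for every sample, and its classifier agrees with $C^B$ with probability $1/2$, although $\delta(a)\to0$ as $a\to0$.
\end{remark}

\begin{remark}[The constants]\label{rmk:const}
Put $\gamma:=a\mu-\delta(a)$.
The original argument bounds the failure probability by\footnote{The last step of \citet{kim} prints the exponent without the square, but Hoeffding's inequality gives \eqref{eq:old}. The square cannot be dropped. On a one-point space with class probabilities $(0.6,0.4)$ and $a=\gamma=0.19$, a tied vote has probability at least $0.96^{n/2}/(n+1)$ for even $n$, which decays more slowly than $e^{-n\gamma/2}$.}
\begin{equation}\label{eq:old}
Km\exp(-n\gamma^2/2).
\end{equation}
Our exponent is $s:=1/(\mu+\delta(a))$ times this one, and $s\ge\max\{1,m/2\}$ because $\mu+\delta(a)\le1$ and $\delta(a)<\mu\le1/m$.
For example, if $\delta(a)\le\delta^*/2$, the rate improves from order $a^2\mu^2$ to order $a^2\mu$.

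This gain pays for the larger prefactor.
If every class is the Bayes label somewhere in $\cX(a)$, then $m\ge K$ and $K^m\le(Km)^{m/2}\le(Km)^s$.
Our failure bound is then at most the $s$-th power of \eqref{eq:old}, so it is at least as good whenever \eqref{eq:old} is below one.
For arbitrary $m$ and $K$, our proof also yields \eqref{eq:old} itself; see Section \ref{app:const}.
\end{remark}

\section{Investigation of the adversarial direction}

The second result of \citet{kim} concerns the logistic model $p(y=1\mid\bx)=(1+\exp(-b-\bw'\bx))^{-1}$ with $\bw\ne0$, and its adversarial direction
\[
\br_{\text{advr}}(\bx,\epsilon):=\argmax_{\|\br\|\le\epsilon}D_{\text{KL}}\big(p(\cdot\mid\bx)\,\|\,p(\cdot\mid\bx+\br)\big)
\]
in the Euclidean norm.
By a third-order expansion, they show that this perturbation brings $\bx$ closer to the decision boundary when $\epsilon$ is small enough.
The symmetry of the logistic density determines the direction for every $\epsilon$.

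\begin{proposition}\label{prop:dir}
Suppose that $t:=b+\bw'\bx\ne0$. For every $\epsilon>0$,
\[
\br_{\text{\upshape advr}}(\bx,\epsilon)=-\epsilon\,\operatorname{sign}(t)\,\bw/\|\bw\|.
\]
Hence $\bx+\br_{\text{\upshape advr}}(\bx,\epsilon)$ is strictly closer to the decision boundary than $\bx$ if and only if $\epsilon<2|t|/\|\bw\|$.
\end{proposition}

\section{Conclusion}

The exponential guarantee for idealized \textit{VAT} follows from two facts: invariance leaves finitely many labelings of the clusters, and each wrong labeling loses to the Bayes classifier on average even if it is charged nothing outside the clusters.
Comparing whole labelings shortens the proof and improves the exponent.
Like the original theorem, the result concerns the $0$--$1$ loss and the population invariance measure. It does not cover the smooth objective and finite unlabeled sample used in practice.

\section{Appendix}

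\subsection{Proof of Proposition \ref{prop:main}.}\label{app:main}

Since $\epsilon<\epsilon^*$, we have $u_{a,\epsilon}(f^B)=0$.
Hence $u_{a,\epsilon}(\hf)=0$ and $l_n(\hf)\le l_n(f^B)$.
The set of $\bx\in\cX(a)$ whose ball $\cB(\bx,\epsilon)$ contains two points labeled differently by $C(\cdot;\hf)$ is open and has probability zero, so it is empty.
Thus the restriction of $C(\cdot;\hf)$ to $\cX(a)$ is one of the $K^m$ labelings $h$ that are constant on each cluster. The same holds for $C^B$.

Fix such an $h$ other than the Bayes labeling.
It is wrong on a whole cluster, so $\nu:=\Pr(X\in\cX(a),\,h(X)\ne C^B(X))\ge\mu$. Put
\[
Z_i:=\I\big(X_i\in\cX(a),\ h(X_i)\ne Y_i\big)-\I\big(C^B(X_i)\ne Y_i\big),
\qquad p_\pm:=\Pr(Z_i=\pm1).
\]
If $\hf$ induces $h$, then $\sum_iZ_i\le n\,l_n(\hf)-n\,l_n(f^B)\le0$.
Now $Z_i$ vanishes where $h=C^B$, has conditional mean greater than $a$ given $X_i$ where $h\ne C^B$, and is at least $-1$ outside $\cX(a)$. Therefore
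\[
p_+-p_-\ge a\nu-\delta(a)>0,\qquad p_++p_-\le\nu+\delta(a).
\]
Also $p_->0$, because every $\eta_k$ is positive. Markov's inequality with $\lambda:=\sqrt{p_-/p_+}\in(0,1)$ gives
\begin{equation}\label{eq:markov}
P^{(n)}\Big[\sum_iZ_i\le0\Big]\le\big(\E\lambda^{Z_1}\big)^n
=\Big(1-\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\Big)^n
\le\exp\Big(-\frac n2\cdot\frac{(p_+-p_-)^2}{p_++p_-}\Big),
\end{equation}
where we used $(\sqrt{p_+}+\sqrt{p_-})^2\le2(p_++p_-)$.
The last fraction is at least $\nu\,(a-\delta(a)/\nu)^2/(1+\delta(a)/\nu)$, which increases with $\nu\ge\mu$ and equals $c_1^*$ at $\nu=\mu$.
Summing over the fewer than $K^m$ choices of $h$ shows that, outside an event of probability at most $K^m\exp(-nc_1^*/2)$, every $\hf$ induces $C^B$ on $\cX(a)$, a set of probability $1-\delta(a)$. \qed

\subsection{Proof of Proposition \ref{prop:dir}.}

Let $\psi(z):=\log(1+e^z)$, so that $\psi''(z)=1/(4\cosh^2(z/2))$ is positive and strictly decreasing in $|z|$.
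The divergence equals $G(\bw'\br)$, where $G(z):=\psi(t+z)-\psi(t)-z\psi'(t)$.
With $\sigma:=\epsilon\|\bw\|$, the strictly convex function $G$ attains its maximum on $[-\sigma,\sigma]$ only at an endpoint, and
\[
G(\pm\sigma)=\int_0^\sigma(\sigma-v)\,\psi''(t\pm v)\,dv.
\]
If $t>0$, then $|t-v|<t+v$ for $v>0$, so $G(-\sigma)>G(\sigma)$.
The only $\br$ with $\|\br\|\le\epsilon$ and $\bw'\br=-\sigma$ is $-\epsilon\bw/\|\bw\|$.
The case $t<0$ is symmetric.
The distance to the boundary therefore changes from $|t|/\|\bw\|$ to $\big||t|/\|\bw\|-\epsilon\big|$, which gives the last claim. \qed

\subsection{Recovery of the original constants}\label{app:const}

We verify the last sentence of Remark \ref{rmk:const}.
Put $\rho:=\exp(-n\gamma^2/2)$ and $M:=m(K-1)$.
We may assume $Km\rho<1$, and then $M\rho^2\le\rho\le1/K$.
At most $M^j$ labelings are wrong on exactly $j\ge1$ clusters.
Each has $p_+-p_-\ge aj\mu-\delta(a)\ge j\gamma$ and $p_++p_-\le1$, so its bound in \eqref{eq:markov} is at most $\rho^{j^2}\le\rho^{2j-1}$.
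The failure probability is thus at most
\[
\sum_{j\ge1}M^j\rho^{2j-1}=\frac{M\rho}{1-M\rho^2}\le\frac{M\rho}{1-1/K}=Km\rho,
\]
which is \eqref{eq:old}. \qed

\end{document}
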